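# Worst possible sub-directions and the model size of convex estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error in one coefficient of least squares with an arbitrary convex penalty, in the linear model with Gaussian noise and at most $s$ non-zero coefficients. The penalty may depend on the design but not on the response. For the Lasso, the known bound for this error contains the $\ell_1$-norm of the worst possible sub-direction. We show that in general a convex penalty can remove this term only by selecting far more than $s$ variables. Our main tool is a design-specific lower bound in terms of the number $k$ of selected variables, which allows $p>n$. Over well-conditioned designs whose sub-direction has $\ell_1$-norm at most $L$, and for $s\lesssim k\lesssim p\le n$, the best worst-case error for a given coefficient is of order $(1+s\min\{L/k,1/\sqrt k\})/\sqrt n$, up to a factor $\sqrt{\log p}$ in the second term. The parametric rate can therefore require order $s^2$ selected variables. On a family of examples we find the exact rate, and the term in the Lasso bound is sharp, logarithm included, among convex estimators with few false positives.

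## 1 Introduction

Consider a linear model with $n$ observations, $p$ variables and at most $s$ non-zero coefficients. Let $\beta_j^0$ be the parameter of interest. Regressing the $j$-th variable on the others gives a coefficient vector $\gamma$. The vector with entry $1$ at $j$ and $-\gamma$ elsewhere is the worst possible sub-direction.

Van de Geer (2014, Lemma 2.1) bounds the error of the Lasso in coordinate $j$ by a noise term, a remainder, and a term of order
$$
(1+\|\gamma\|_1)\sqrt{\log p/n}. \tag{1.1}
$$
She removes (1.1) by de-sparsifying the Lasso, and then restores sparsity by thresholding. We ask whether these extra steps are needed. Could another convex penalty, built with full knowledge of the design, give a sparse estimator without the factor $\|\gamma\|_1$?

In general it cannot. Consider convex penalties that select at most $k$ variables on average, and well-conditioned designs with $\|\gamma\|_1\le L$. For Gaussian noise and $s\lesssim k\lesssim p\le n$, we show that the best worst-case error in coordinate $j$ is of order
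$$
\frac1{\sqrt n}\Big(1+s\min\Big\{\frac Lk,\frac1{\sqrt k}\Big\}\Big), \tag{1.2}
$$
up to a factor $\sqrt{\log p}$ in the second term. For $k\asymp s$ that term is $\min\{L,\sqrt s\}$, as for the Lasso. It becomes bounded only when $k$ reaches the order $\min\{sL,s^2\}$.

The loss comes from asking for convexity and sparsity together. On these designs, least squares has error of order $1/\sqrt n$ in coordinate $j$. Thresholding its other coordinates keeps this error and, with high probability, leaves at most $s+1$ variables.

The mechanism is as follows. The fit of a convex estimator is a 1-Lipschitz function of the response. If it uses $k$ variables, then $\hat\beta_j$ reacts to the data no more strongly than least squares on $k$ variables. This is too weak to follow $\beta^0$ along a less favourable sub-direction with more variables. Such a direction leaves the $s$-sparse model. However, a sum of $s$ random one-coordinate moves can imitate it over an $\ell_1$-distance of nearly $s/\sqrt n$.

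Our lower bounds also hold in sup-norm, since they hold for one coordinate. Our upper bounds use a penalty adapted to a given $j$. We do not determine the model size that suffices for all coordinates at once, or whether the factor $\sqrt{\log p}$ belongs in (1.2).

### 1.1 Related work

De-sparsifying is due to Zhang and Zhang (2014) and van de Geer et al. (2014), among others. Coordinate-wise bounds for the Lasso were refined for Gaussian designs by Javanmard and Montanari (2018) and Bellec and Zhang (2022). The lower bounds of Cai and Guo (2017) and Javanmard and Montanari (2018) apply to all procedures. They therefore leave room for the rate $1/\sqrt n$ whenever de-sparsifying attains it, which is the situation studied here.

Several lower bounds are known for classes of penalties:

- Zhang, Wainwright and Jordan (2017) treat the prediction error of separable penalties.
- Bellec (2018) treats the prediction error of seminorm penalties.
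- Celentano and Montanari (2022) treat the $\ell_2$-error of convex penalties for Gaussian designs with $p\asymp n$.

Leeb and Pötscher (2008) show that consistent variable selection makes the scaled maximal risk unbounded. Wüthrich and Zhu (2023) quantify the omitted variable bias of particular Lasso-based methods. Our results concern one coefficient, cover all convex penalties, and allow many more false positives than there are active variables. We know of no earlier bound that gives this trade-off with model size.

The proofs use several known ideas. The Lipschitz property of the fit is standard (see Bellec and Tsybakov, 2017). That small variance forces bias is the Cramér–Rao principle. See Derumigny and Schmidt-Hieber (2023), and for the role of sub-directions that stay inside a sparse model, Janková and van de Geer (2018) and van de Geer (2019). Priors with matching moments come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The design in Section 3 reduces to estimating the sum of a sparse vector, studied by Collier, Comminges and Tsybakov (2017). The estimator in Theorem 2.2 is a penalized version of the double selection idea of Belloni, Chernozhukov and Hansen (2014), analysed along the lines of Zhang and Huang (2008) and Bickel, Ritov and Tsybakov (2009).

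### 1.2 Organization of the paper

Section 2 treats general fixed designs. It gives the lower bound, an upper bound, and a class of designs on each of which they agree up to logarithms. Section 3 gives an example with an exact rate and derives (1.2). Section 4 applies the lower bound to Gaussian designs, with $p>n$ allowed. Asymptotic scenarios illustrate the bounds along the way. The proofs are collected in Section 5.

## 2 The linear model with fixed design

Let
$$
Y=X\beta^0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),
$$
where $X$ is a fixed $n\times p$ matrix with columns $X_i$. We write $\|v\|_n^2:=v^Tv/n$ and $\hat\Sigma:=X^TX/n$. The set of vectors in $\mathbb R^p$ with at most $s$ non-zero entries is $\mathcal B_s$. The index $j$ is fixed throughout.

A *convex estimator* is a measurable function of $Y$ that satisfies, for every $Y$,
$$
\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\big\{\|Y-X\beta\|_n^2+2\,\mathrm{pen}(\beta)\big\},
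$$
where $\mathrm{pen}:\mathbb R^p\to(-\infty,\infty]$ is convex and not identically infinite. The penalty may depend on $X,\sigma,s$ and $j$. Neither it nor its tuning parameters may depend on $Y$. Some such restriction is needed, since otherwise every estimator would qualify. We put $\hat S:=\{i:\hat\beta_i\ne0\}$.

For integers $k\ge1$ define
$$
\tau_k:=\min\{\|Xc\|_n:\ c\in\mathcal B_k,\ c_j=1\}.
$$
A minimizer is a worst possible sub-direction of size $k$. The quantity $\sigma^2/(n\tau_k^2)$ is the largest variance of the least squares estimator of the $j$-th coefficient in a model with $k$ variables.

### 2.1 A lower bound for a single parameter

**Theorem 2.1.** *Suppose that $\|X_i\|_n\le1$ for all $i$ and that $\tau_{2k}>0$. Let $c\in\mathbb R^p$ satisfy*
$$
c_j=1,\qquad \|Xc\|_n\le\tau_{2k},\qquad \eta:=1-\|Xc\|_n/\tau_k>0,
$$
*and put $R:=\lceil\log_2(16\|c\|_1/(\eta\tau_{2k}))\rceil$. Let $\hat\beta$ be a convex estimator with $\mathbb P(|\hat S|\le k)\ge1/2$ for all $\beta^0\in\mathcal B_s$. Then for some $\beta^0\in\mathcal B_s$, with probability at least $1/4$,*
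$$
|\hat\beta_j-\beta_j^0|\ \ge\ \frac\sigma{\sqrt n}\Big(\frac{s\,\eta}{16\sqrt R\,\|c\|_1}-\frac2{\tau_{2k}}\Big).
$$

**Remark 2.1.** The vector $c$ need not belong to $\mathcal B_s$. Although $\|c\|_1$ appears in the denominator, the gap $\eta$ is quadratic in the entries of $c$. For example, let the design be well conditioned, and let its worst possible sub-direction $c$ have, apart from $c_j$, exactly $4k$ non-zero entries of size $L/k$, with $1\le L\lesssim\sqrt k$. Then $\eta\asymp L^2/k$ and $s\eta/\|c\|_1\asymp sL/k$.

**Remark 2.2.** Large signals play no role. The proof uses only vectors with $\|\beta^0\|_1\le s\sigma\sqrt{R/n}/4$.

### 2.2 Leaving a sub-direction unpenalized

When $\tau_{2k}>0$, let $\omega_k:=(\tau_{2k}^{-2}-\tau_k^{-2})^{1/2}$.

**Theorem 2.2.** *Let $\phi>0$. Suppose that the principal submatrices of $\hat\Sigma$ of size at most $2k+10s/\phi^2+1$ have eigenvalues in $[\phi^2,1]$. There is a set $U\ni j$ with $|U|\le2k$, depending only on $X$, $j$ and $k$, with the following property. For $0<\alpha<1$ take*
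$$
\mathrm{pen}(\beta)=\lambda\sum_{i\notin U}|\beta_i|,\qquad \lambda=2\sigma\sqrt{2\log(2p/\alpha)/n}.
$$
*Then for every $\beta^0\in\mathcal B_s$, with probability at least $1-\alpha$,*
$$
|\hat S|\le2k+\frac{9s}{\phi^2},\qquad |\hat\beta_j-\beta_j^0-W|\le\frac{6s\lambda\,\omega_k}{\phi^2\sqrt k},
$$
*where $W$ is centred normal with variance at most $\sigma^2/(n\tau_{2k}^2)$.*

**Remark 2.3.** Under this eigenvalue condition, and if $\omega_k>0$, we may use a worst possible sub-direction of size $2k$ in Theorem 2.1. It has $\eta\ge\phi^2\omega_k^2/2$ and $\|c\|_1\le\sqrt{2k}/\phi$. Up to logarithms, the two theorems then give the terms $s\omega_k^2/\sqrt k$ and $s\omega_k/\sqrt k$. These agree when $\omega_k\asymp1$. The next subsection gives designs where the theorems agree although $\omega_k$ is small.

**Standard asymptotic scenario I.** Let $\sigma$ and $1/\phi$ be bounded, $k\ge s$ and $\alpha=1/p\to0$. Since $\omega_k\le1/\phi$, the estimator of Theorem 2.2 selects $\mathcal O_{\mathbb P}(k)$ variables and
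$$
\hat\beta_j-\beta_j^0=\mathcal O_{\mathbb P}\Big(\frac1{\sqrt n}+s\sqrt{\frac{\log p}{nk}}\Big).
$$
For $k\asymp s$ this is the $\ell_2$-rate of the Lasso. For $k\asymp s^2\log p$ it is the parametric rate. If the eigenvalue condition holds for $k\asymp n/\log p$, the second term becomes $s\log p/n$, the usual remainder of the de-sparsified Lasso.

### 2.3 Sub-directions with polynomial decay

Define
$$
\mathcal R_k(X):=\inf_{\hat\beta}\ \sup_{\beta^0\in\mathcal B_s}\ \frac{\sqrt n}\sigma\,\mathbb E|\hat\beta_j-\beta_j^0|,
$$
where the infimum is over convex estimators with $\mathbb E|\hat S|\le k$ for all $\beta^0\in\mathcal B_s$. If $\hat\Sigma$ is invertible, we write $\theta:=\hat\Sigma^{-1}e_j$. Then $\theta=\theta_j(e_j-\gamma)$, where $\gamma$ holds the coefficients of the projection of $X_j$ on the other columns.

**Corollary 2.1.** *Let all eigenvalues of $\hat\Sigma$ lie in $[\phi^2,1]$, with $\phi>0$. Suppose that for every $i$ the $i$-th largest absolute entry of $\theta$ lies between $i^{-\kappa}/K$ and $Ki^{-\kappa}$, where $1/2<\kappa<1$. There is a constant $C=C(\phi,K,\kappa)$ such that for $Cs\le k\le p/C$,*
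$$
\frac1C\Big(1+\frac s{k^\kappa\sqrt{\log k}}\Big)\le\mathcal R_k(X)\le C\Big(1+\frac{s\sqrt{\log p}}{k^\kappa}\Big).
$$

Thus on each such design, with $p$ large enough, the model size needed for the parametric rate is $s^{1/\kappa}$ up to logarithms.

## 3 A design with an exact rate

Number the variables so that $j>m$. Let $q_0,\dots,q_m$ be orthonormal vectors in $\mathbb R^n$, let $0<\delta\le1/(4\sqrt m)$, and put
$$
X_j:=\sqrt n\,q_0,\qquad X_i:=\sqrt n\,(q_i+\delta q_0),\quad i=1,\dots,m. \tag{3.1}
$$
There may be any number of further columns, orthogonal to $q_0,\dots,q_m$. After division by $\sqrt n$, the block (3.1) differs from an orthonormal one by a matrix of operator norm $\delta\sqrt m$. Its singular values therefore lie in $[3/4,5/4]$. The projection of $X_j$ on the other columns has coefficients
$$
\gamma_i=\frac\delta{1+m\delta^2},\qquad i=1,\dots,m.
$$
Let $N:=|\{i\le m:\ \hat\beta_i\ne0,\ \beta_i^0=0\}|$ count the false positives among the first $m$ variables.

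**Theorem 3.1.** *Consider the design (3.1). Let $2\le s\le m/2$ and $0<f\le2^{-20}m$.*

**Part I.** *Every convex estimator with $\mathbb EN\le f$ for all $\beta^0\in\mathcal B_s$ satisfies*
$$
\sup_{\beta^0\in\mathcal B_s}|\mathbb E\hat\beta_j-\beta_j^0|\ \ge\ \frac{s\delta\sigma}{28}\sqrt{\frac{\log(m/f)}n}.
$$

**Part II.** *The penalty $\lambda\sum_{i\le m}|\beta_i|$ with $\lambda=\sigma\sqrt{2\log(m/f)/n}$ gives, for all $\beta^0\in\mathcal B_s$,*
$$
\mathbb EN\le f,\qquad \mathbb E|\hat\beta_j-\beta_j^0|\le\frac{2\sigma}{\sqrt n}+s\delta\lambda .
$$
*The ordinary Lasso with $\lambda=2\sigma\sqrt{\log p/n}$ has $\mathbb EN\le1$.*

**Standard asymptotic scenario II.** Take $m=2s\to\infty$, $\log p=\mathcal O(\log s)$ and $f=s^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. Then $s\delta\ge\|\gamma\|_1/2$, and the choice of $\delta$ gives $\|\gamma\|_1$ any order between $1$ and $\sqrt s$. Every convex estimator with at most $f$ false positives on average has maximal bias at least of order
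$$
\sigma\|\gamma\|_1\sqrt{\log p/n}.
$$
This is the term (1.1), logarithm included.

Taking $m\asymp k$ instead leads to (1.2).

**Corollary 3.1.** *Let $\mathcal X(L)$ be the set of designs for which all eigenvalues of $\hat\Sigma$ lie in $[1/3,1]$ and $\|\gamma\|_1\le L$, where $L>0$. Put $M:=s\min\{L/k,1/\sqrt k\}$. There is a universal constant $C$ such that for $s\ge2$, $Cs\le k\le p/C$ and $p\le n$,*
$$
\frac{1+M}C\ \le\ \sup_{X\in\mathcal X(L)}\mathcal R_k(X)\ \le\ C\big(1+M\sqrt{\log p}\big).
$$

**Remark 3.1.** Moderate concavity does not remove the bias. Suppose only that $\mathrm{pen}(\beta)+\rho\|X\beta\|_n^2/2$ is convex for some $0\le\rho<1$. This covers SCAD and MCP when their concavity is below the smallest eigenvalue of $\hat\Sigma$. Part I then remains true if $m\delta^2=1/16$ and $f\le2^{-20}((1-\rho)/3)^8m$.

## 4 Random design

Theorem 2.1 involves only small sets of columns when $c$ is sparse. It therefore applies to random designs with $p\gg n$.

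Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\epsilon$. Take $\Sigma$ block diagonal. One block is the matrix of inner products $X_i^TX_l/n$ of the columns (3.1), with $m=4k$ and $m\delta^2=1/16$. The other block is the identity.

**Corollary 4.1.** *Let $k\ge2$ and $k\log p/n\to0$. With probability tending to one, the following holds conditionally on $X$. For every convex estimator with $\mathbb P(|\hat S|\le k)\ge1/2$ on $\mathcal B_s$, there is a $\beta^0\in\mathcal B_s$ for which, with probability at least $1/4$,*
$$
|\hat\beta_j-\beta_j^0|\ge\frac\sigma{\sqrt n}\Big(\frac s{C\sqrt{k\log k}}-C\Big).
$$
*Here $C$ is a universal constant.*

**Standard asymptotic scenario III.** Let $\sigma\asymp1$, $s=o(\sqrt n/\log p)$ and $k\log k=o(s^2)$. On this design the de-sparsified Lasso has rate $1/\sqrt n$ (van de Geer et al., 2014, Theorem 2.2). No convex estimator with model size $k$ has this rate uniformly over $\mathcal B_s$.

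## 5 Proofs

We rescale by putting $x:=X/\sqrt n$, $b:=\sqrt n\beta/\sigma$ and $y:=Y/\sigma$. Then $y=xb^0+\xi$ with $\xi\sim\mathcal N(0,I)$. Norms without a subscript are Euclidean. A convex estimator $\hat b(y)$ minimizes $\|y-xb\|^2/2+g(b)$ for some convex $g$. Write $\hat\mu(y):=x\hat b(y)$.

Optimality gives $\langle y-\hat\mu(y),xb-\hat\mu(y)\rangle\le g(b)-g(\hat b(y))$ for all $b$. Take $b=\hat b(y')$, exchange $y$ and $y'$, and add. This yields
$$
\|\hat\mu(y)-\hat\mu(y')\|^2\le\langle y-y',\hat\mu(y)-\hat\mu(y')\rangle. \tag{5.1}
$$
In particular $\hat\mu$ is 1-Lipschitz.

We use three standard facts about real Lipschitz functions (Evans and Gariepy, 1992, Chapter 3):

- They extend from any subset to $\mathbb R^n$ with the same constant.
- They are differentiable almost everywhere.
- Two of them have the same gradient almost everywhere on the set where they agree.

We also use the Gaussian Poincaré inequality, by which a $K$-Lipschitz function of $\xi$ has variance at most $K^2$.

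### 5.1 Proofs for Section 2: The linear model with fixed design

**Proof of Theorem 2.1.**

*Step 1: the slope of the bias.* Every $b\in\mathcal B_l$ satisfies $\tau_l|b_j|\le\|xb\|$. By (5.1), $\hat b_j$ is therefore $\tau_{2k}^{-1}$-Lipschitz on $A:=\{y:|\hat S(y)|\le k\}$. Let $G$ be an extension to $\mathbb R^n$ with the same constant.

The set $A$ is the finite union of the sets $\{\hat S=T\}$ with $|T|\le k$. On each of these, $G$ is $\tau_k^{-1}$-Lipschitz, and so it agrees there with a globally $\tau_k^{-1}$-Lipschitz function. Hence $\|\nabla G\|\le\tau_k^{-1}$ almost everywhere on $A$.

Put $F(b):=b_j-\mathbb EG(xb+\xi)$. For $b\in\mathcal B_s$ the set $A$ has probability at least $1/2$, so
$$
\langle c,\nabla F(b)\rangle=1-\mathbb E\langle xc,\nabla G(xb+\xi)\rangle\ \ge\ 1-\frac{\|xc\|}2\Big(\frac1{\tau_k}+\frac1{\tau_{2k}}\Big)\ \ge\ \frac\eta2. \tag{5.2}
$$

*Step 2: smoothness along a coordinate.* Fix $b$ and $e=\pm e_i$. Put $v:=xe$, so that $\|v\|\le1$. A Gaussian change of measure gives
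$$
\frac d{dt}\mathbb EG(xb+tv+\xi)=\mathbb E\Big[\langle v,\nabla G(xb+\xi)\rangle\exp\big(t\langle v,\xi\rangle-t^2\|v\|^2/2\big)\Big].
$$
In the Hermite expansion of the exponential, the coefficient of $t^r$ has $L_2$-norm $\|v\|^r/\sqrt{r!}$. Apply the Cauchy–Schwarz inequality and integrate in $t$. This shows that $F(b+te)=\sum_{r\ge0}a_rt^r$ for all $t$, with
$$
|a_r|\le\frac1{\tau_{2k}\sqrt{r\cdot r!}},\qquad r\ge2. \tag{5.3}
$$

*Step 3: two priors that imitate a derivative.* Let $a:=\sqrt R/4$. By Bernstein's inequality, a polynomial $P$ of degree at most $R$ satisfies $|P'(0)|\le(R/a)\max_{[-a,a]}|P|$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[-a,a]$ with total variation $|\nu|\le4\sqrt R$ and $\int P\,d\nu=P'(0)$ for all such $P$. Its total mass is zero. Thus $\nu=(|\nu|/2)(\nu_+-\nu_-)$ for probability measures $\nu_+$ and $\nu_-$.

For $r>R$, the bound $r!\ge(r/\mathrm e)^r$ gives $a^r/\sqrt{r!}\le(\sqrt{\mathrm e}/4)^r\le2^{-r}$. By (5.3) and the choice of $R$,
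$$
\Big|\int F(b+te)\,\nu(dt)-\langle e,\nabla F(b)\rangle\Big|\le4\sqrt R\sum_{r>R}\frac{2^{-r}}{\tau_{2k}\sqrt R}=\frac{4\cdot2^{-R}}{\tau_{2k}}\le\frac\eta{4\|c\|_1}. \tag{5.4}
$$

Draw an index $I$ with $\mathbb P(I=i)=|c_i|/\|c\|_1$, and independently draw $t_\pm$ from $\nu_\pm$. Put $V^\pm:=t_\pm\,\mathrm{sign}(c_I)e_I$. The mean of $\mathrm{sign}(c_I)e_I$ is $c/\|c\|_1$. So (5.2) and (5.4) give, for $b\in\mathcal B_s$,
$$
\mathbb EF(b+V^+)-\mathbb EF(b+V^-)\ \ge\ \frac2{|\nu|}\cdot\frac\eta{4\|c\|_1}\ \ge\ \frac\eta{8\sqrt R\,\|c\|_1}. \tag{5.5}
$$

*Step 4: adding up $s$ moves.* Take independent copies $V_1^\pm,\dots,V_s^\pm$. In the sum $\sum_lV_l^-$, replace the terms by $V_l^+$ one at a time. At each replacement the other terms add up to a vector in $\mathcal B_{s-1}$, so (5.5) applies conditionally on them. Therefore
$$
\mathbb EF\Big(\sum_{l=1}^sV_l^+\Big)-\mathbb EF\Big(\sum_{l=1}^sV_l^-\Big)\ge\frac{s\eta}{8\sqrt R\,\|c\|_1}.
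$$
Both sums lie in $\mathcal B_s$. Hence some $b^0\in\mathcal B_s$ has $|F(b^0)|\ge s\eta/(16\sqrt R\|c\|_1)$.

Under this $b^0$, the Poincaré and Chebyshev inequalities give $|G(y)-\mathbb EG(y)|\le2/\tau_{2k}$ with probability at least $3/4$. Moreover, $G(y)=\hat b_j$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and the result follows. $\square$

**Proof of Theorem 2.2.**

*Choice of $U$.* For $U\ni j$ with $|U|\le2k$, let $\theta^U:=\hat\Sigma_{U,U}^{-1}e_j$, padded with zeros. Put
$$
\psi(U):=\max_{\mathrm{supp}(v)\subset U}\{2v_j-\|xv\|^2\}=\|x\theta^U\|^2,\qquad r^U:=\hat\Sigma\theta^U-e_j .
$$
The vector $r^U$ vanishes on $U$, and $\max_{|U|\le l}\psi(U)=\tau_l^{-2}$ for $l\le2k$. For $|U|<2k$ and $i\notin U$, the choice $v=\theta^U-r_i^Ue_i$ shows that
$$
\psi(U\cup\{i\})\ge\psi(U)+(r_i^U)^2 .
$$
Start from a set of size at most $k$ with $\psi=\tau_k^{-2}$. Add an index maximizing $|r_i^U|$, and do this $k$ times, stopping early if $r^U=0$. The total increase of $\psi$ is at most $\omega_k^2$. One of the sets visited therefore has $\|r^U\|_\infty\le\omega_k/\sqrt k$. We fix this set.

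Let $\Delta:=\hat b-b^0$. The variables in $U$ are unpenalized, so $\langle x\theta^U,y-\hat\mu\rangle=0$. This reads $\Delta_j+\langle r^U,\Delta\rangle=\langle x\theta^U,\xi\rangle$. Hence
$$
|\Delta_j-\langle x\theta^U,\xi\rangle|\le\frac{\omega_k}{\sqrt k}\|\Delta_{U^c}\|_1. \tag{5.6}
$$
The normal term has variance $\psi(U)\le\tau_{2k}^{-2}$.

*The penalized variables.* Let $P_U$ be the projection on the span of the columns in $U$. Then $\hat b_{U^c}$ is a Lasso solution for the design $\tilde x:=(I-P_U)x_{U^c}$, the response $(I-P_U)y$ and the tuning parameter $\ell:=\sqrt n\lambda/\sigma$. Any $N_0:=\lfloor10s/\phi^2\rfloor+1$ or fewer columns of $\tilde x$ have a Gram matrix with eigenvalues in $[\phi^2,1]$. We work on the event $\|\tilde x^T\xi\|_\infty\le\ell/2$, which has probability at least $1-\alpha$.

Let $S:=\mathrm{supp}(b^0)\setminus U$. Consider the Lasso restricted to a set $T\supset S$ with $|T|\le N_0$, and let $D$ be its error. Its optimality conditions give
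$$
\|\tilde xD\|^2\le\tfrac32\ell\|D_S\|_1-\tfrac12\ell\|D_{S^c}\|_1 .
$$
Since $\|D_S\|_1\le\sqrt s\,\|\tilde xD\|/\phi$, we obtain
$$
\|\tilde xD\|^2\le\frac{9\ell^2s}{4\phi^2},\qquad \|D\|_1\le4\|D_S\|_1\le\frac{6\ell s}{\phi^2}. \tag{5.7}
$$

Let $\mathcal E$ consist of all $i\notin U$ for which the inner product of $\tilde x_i$ with the residual is at least $\ell$ in absolute value. This set contains the support of the restricted solution, and $|\tilde x_i^T\tilde xD|\ge\ell/2$ on it. A subset of $\mathcal E$ of size $l\le N_0$ thus satisfies $l\ell^2/4\le\|\tilde xD\|^2$. By (5.7), $l\le9s/\phi^2<N_0$. It follows that $|\mathcal E|\le9s/\phi^2$.

Now choose $T$ to make the restricted minimum as small as possible. Since $|\mathcal E\cup S|\le N_0-1$, each set $\mathcal E\cup S\cup\{i\}$ is also admissible. The restricted solution is therefore optimal in every coordinate $i$, so it solves the unrestricted problem. All Lasso solutions have the same residual and are thus supported on $\mathcal E$, where the columns are linearly independent. So the solution is unique. The theorem follows from (5.6), (5.7) and $|\hat S|\le|U|+|\mathcal E|$. $\square$

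The next lemma serves both Corollary 2.1 and Corollary 3.1. For invertible $\hat\Sigma$ we have $2v_j-\|xv\|^2=\theta_j-\|x(\theta-v)\|^2$, and hence
$$
d_l^2:=\min_{v\in\mathcal B_l}\|x(\theta-v)\|^2=\theta_j-\tau_l^{-2}. \tag{5.8}
$$

**Lemma 5.1.** *Let all eigenvalues of $\hat\Sigma$ lie in $[\phi^2,1]$. There is a $C=C(\phi)$ such that for $Cs\le k\le p$ and $l:=\lfloor k/4\rfloor$,*
$$
1/C\le\mathcal R_k(X)\le C\big(1+s\,d_l\sqrt{\log p/k}\big).
$$

**Proof.** The lower bound holds for every estimator, by the two-point argument for $b^0=0$ and $b^0=e_j$.

For the upper bound, apply Theorem 2.2 with $l$ in place of $k$ and $\alpha=1/p$. Then $\mathbb E|\hat S|\le2l+9s/\phi^2+1\le k$. By (5.8), $\omega_l\le d_l$. So with probability at least $1/2$,
$$
|\hat b_j-b_j^0|\le t:=2/\phi+C's\,d_l\sqrt{\log p/k},
$$
where $C'$ depends only on $\phi$. By (5.1), $\hat b_j$ is $\phi^{-1}$-Lipschitz and so has variance at most $\phi^{-2}$. Chebyshev's inequality gives $|\mathbb E\hat b_j-b_j^0|\le t+2/\phi$. Hence $\mathbb E|\hat b_j-b_j^0|\le t+3/\phi$. $\square$

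**Proof of Corollary 2.1.** Constants may depend on $\phi$, $K$ and $\kappa$. The eigenvalue bounds and the decay of $\theta$ give $d_l^2\asymp l^{1-2\kappa}$ for $l\le p/2$. Lemma 5.1 then yields the upper bound.

For the lower bound, put $l:=2k$. By Markov's inequality, $\mathbb P(|\hat S|\le l)\ge1/2$ on $\mathcal B_s$. Let $\bar\theta$ keep the $\min\{Ak,p\}$ largest absolute entries of $\theta$. Choose the integer constant $A$ so large that $\|x(\theta-\bar\theta)\|^2\le d_{2l}^2/2$. By (5.8),
$$
\psi:=2\bar\theta_j-\|x\bar\theta\|^2\ge\max\{\tau_{2l}^{-2},\ \tau_l^{-2}+d_l^2/2\}\ge1 .
$$
In particular $\bar\theta_j\ge1/2$. Put $c:=\bar\theta/\bar\theta_j$. Then $\|c\|_1\lesssim k^{1-\kappa}$ and $\|xc\|^{-2}=\bar\theta_j^2/\|x\bar\theta\|^2\ge\psi$. Hence $\|xc\|\le\tau_{2l}$, and
$$
1-\frac{\|xc\|}{\tau_l}\ \ge\ \frac{\|xc\|^2}2\big(\|xc\|^{-2}-\tau_l^{-2}\big)\ \ge\ \frac{\phi^2d_l^2}4\ \gtrsim\ k^{1-2\kappa}.
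$$
Apply Theorem 2.1 with $l$ in place of $k$. Here $R\lesssim\log k$, so $\mathcal R_k(X)\ge s/(Ck^\kappa\sqrt{\log k})-C$. Combine this with the lower bound in Lemma 5.1. $\square$

### 5.2 Proofs for Section 3: A design with an exact rate

For $v\in\mathbb R^n$ we now write $v_i:=\langle q_i,v\rangle$, $i=0,\dots,m$. Put $u:=q_0-\delta\sum_{i=1}^mq_i$. If $\mu=xb$, then $b_i=\mu_i$ for $1\le i\le m$, and $b_j=\langle u,\mu\rangle$.

**Proof of Theorem 3.1.**

**Part I.** Consider means $\mu=\sum_{i=0}^m\mu_iq_i$ with $\mu_0$ arbitrary and at most $s-1$ of $\mu_1,\dots,\mu_m$ non-zero. They correspond to vectors in $\mathcal B_s$. The bias at $\mu$ is
$$
F(\mu):=\mathbb E\langle u,\hat\mu(\mu+\xi)\rangle-\langle u,\mu\rangle .
$$
Let $B$ be the supremum of $|F|$ over these means. We may assume that $B<\infty$. With $w(y):=\nabla\langle u,\hat\mu(y)\rangle$, we have
$$
\partial F/\partial\mu_0=\mathbb Ew_0-1,\qquad \partial F/\partial\mu_i=\mathbb Ew_i+\delta,\quad i=1,\dots,m. \tag{5.9}
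$$

*Unselected variables have no influence.* Let $J$ be the Jacobian of $\hat\mu$ and let $1\le i\le m$. The Lipschitz function $\hat b_i=\langle q_i,\hat\mu\rangle$ has zero gradient almost everywhere on its zero set. There (5.1) gives $\|Jq_i\|^2\le\langle q_i,Jq_i\rangle=0$. Hence
$$
w_i=\langle u,Jq_i\rangle=0\quad\text{almost everywhere on }\{\hat b_i=0\}. \tag{5.10}
$$

*Selected variables have limited influence.* Since $\|w\|^2\le\|u\|^2=1+m\delta^2$,
$$
\sum_{i=1}^mw_i^2\le m\delta^2+1-w_0^2\le m\delta^2+2(1-w_0).
$$
Put $a:=\sqrt{\log(m/f)/12}$ and $H:=\max\{1,2B/(m\delta^2)\}$. For $S\subset\{1,\dots,m\}$ with $|S|\le s-1$, set $\mu_i=a1\{i\in S\}$ for $i\ge1$, and draw $\mu_0$ uniformly from $[-H,H]$. Let $\mathbb E_S$ denote expectation over $\mu_0$ and $\xi$, and put $\bar F(S):=\mathbb E_SF(\mu)$. Integrating the first identity in (5.9) over $\mu_0$ gives $\mathbb E_S(1-w_0)\le B/H\le m\delta^2/2$. Therefore
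$$
\mathbb E_S\sum_{i=1}^mw_i^2\le2m\delta^2. \tag{5.11}
$$

*Adding one variable.* Let $|S|\le s-2$ and $i\in\{1,\dots,m\}\setminus S$. By (5.9) and a change of measure,
$$
\bar F(S\cup\{i\})-\bar F(S)=a\delta+\int_0^a\mathbb E_S[w_iZ_{i,t}]\,dt,\qquad Z_{i,t}:=\exp(t\xi_i-t^2/2).
$$
Note that $\mathbb EZ_{i,t}^4=\exp(6t^2)$. By (5.10) we may insert the factor $1\{\hat b_i\ne0\}$. Hölder's inequality with exponents $2,4,4$, together with (5.11) and $\mathbb E_SN\le f$, gives for $0\le t\le a$
$$
\sum_{i\notin S}\mathbb E_S|w_i|Z_{i,t}\le(2m\delta^2)^{1/2}f^{1/4}\big(m\exp(6a^2)\big)^{1/4}=\sqrt2\,m\delta\,(f/m)^{1/8}\le\frac{m\delta}4 .
$$
There are at least $m/2$ indices outside $S$. So for one of them, $\bar F(S\cup\{i\})-\bar F(S)\ge a\delta/2$.

Start from the empty set and repeat this step $s-1$ times. We find $2B\ge(s-1)a\delta/2$. Thus $B\ge sa\delta/8\ge s\delta\sqrt{\log(m/f)}/28$.

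**Part II.** For the first penalty, $\hat\mu_0=y_0$, and $\hat\mu_i$ is $y_i$ soft-thresholded at $\ell:=\sqrt{2\log(m/f)}$. Hence $\mathbb EN\le m\exp(-\ell^2/2)=f$. The bias of $\hat\mu_i$ is zero if $b_i^0=0$, and at most $\ell$ in absolute value otherwise. So $\hat b_j=\langle u,\hat\mu\rangle$ has absolute bias at most $s\delta\ell$. Its variance is at most $\|u\|^2\le17/16$. This gives the risk bound.

For the ordinary Lasso, put $\ell:=2\sqrt{\log p}$. The optimality condition for variable $j$ gives $|y_0-\hat\mu_0|\le\ell$. If $\hat b_i\ne0$, the condition for variable $i\le m$ is
$$
y_i-\hat b_i+\delta(y_0-\hat\mu_0)=\ell\,\mathrm{sign}(\hat b_i).
$$
This forces $|y_i|\ge(1-\delta)\ell\ge3\ell/4$. Hence $\mathbb EN\le mp^{-9/8}\le1$. $\square$

**Proof of Corollary 3.1.** For $X\in\mathcal X(L)$ we have $d_l^2\le\theta_j\le3$. Keeping coordinate $j$ and the $l-1$ largest absolute entries of $\gamma$ also gives $d_l^2\le\theta_j^2L^2/l$. The upper bound follows from Lemma 5.1.

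For the lower bound, use (3.1) with $m=2^{20}k$ and $\delta=\min\{L/m,1/(4\sqrt m)\}$. Take the further columns orthonormal for $\|\cdot\|_n$, and multiply the whole design by $4/5$. The eigenvalues then lie in $[9/25,1]$ and $\|\gamma\|_1\le L$. Rescaling only reparametrizes the convex estimators and multiplies their errors by a constant. Part I of Theorem 3.1 with $f=k$ gives $\mathcal R_k(X)\gtrsim s\delta\gtrsim M$. Combine this with the lower bound in Lemma 5.1. $\square$

**Proof of Remark 3.1.** Write the optimality conditions in terms of the convex function $g(b)+\rho\|xb\|^2/2$. They give (5.1) with a factor $1-\rho$ on the left. So (5.10) still holds, and $\|w\|\le\|u\|/(1-\rho)$. When $m\delta^2=1/16$, this gives (5.11) with an extra factor $(3/(1-\rho))^2$. The stronger condition on $f$ absorbs this factor in Hölder's inequality. $\square$

### 5.3 Proof for Section 4: Random design

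**Proof of Corollary 4.1.** The singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). By a union bound,
$$
\|Xv\|_n^2=(1+o_{\mathbb P}(1))\,v^T\Sigma v\qquad\text{uniformly over }v\in\mathcal B_{4k+1}.
$$

The population value of $\tau_l^{-2}$ is $1+(l-1)\delta^2$ for $l\le m+1$. It is at most $1+1/64$ for $l=k$, and at most $1+1/32$ for $l=2k$. The population sub-direction $c$ lies in $\mathcal B_{4k+1}$ and satisfies $(c^T\Sigma c)^{-1}=1+1/16$ and $\|c\|_1\le1+\sqrt k/2$.

So with probability tending to one, all columns have $\|X_i\|_n\le2$, we have $\|Xc\|_n\le\tau_{2k}$, and both $\eta$ and $\tau_{2k}$ exceed a positive universal constant. Apply Theorem 2.1 to $X/2$. $\square$
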